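\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\wht}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{{\cal W}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\noi}{\noindent}
\begin{document}

\begin{center}
{\bf THE BAYES REGRET OF SEQUENTIAL CONTROL PROBLEMS\\ WITH PRECEDENCE RELATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip

A manager spends $N$ units of resource on projects that are arranged in phases, and cannot return to a phase after leaving it. The rewards depend on a common unknown parameter with a prior density. How far must the expected reward fall short of the perfect information payoff? We find the exact order of this shortfall, the Bayes regret, in all nondegenerate models with linear information and polyhedral optimality regions. The possible orders are
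\[
N,\quad N^{1/2},\quad N^{2/5},\quad N^{4/11},\quad N^{8/23},\ \ldots,\quad N^{1/3}\quad\mbox{and}\quad(\log N)^2 .
\]
All of them occur. Rank computations decide which one applies, and explicit strategies attain it without using the prior. The order is $(\log N)^2$ exactly when, at each boundary between phases, the earlier of the two best projects reveals by itself which of them is better. In every other case, each strategy that is uniformly good in the sense of Lai and Robbins has Bayes regret $N^{1-o(1)}$. We also determine the trade-off between the two criteria.

\medskip
\noi{\it AMS subject classifications.} Primary 62L05; secondary 62C10.

\section{Introduction}

We work with the scheduling form of the multi-phase project management problem, due to Chan, Fuh and Hu (2007). Finitely many jobs are divided into $I$ ordered groups. One job is processed at each of $N$ steps, and the group number may never decrease. Processing a job yields a reward, together with information about a parameter $\theta$ shared by all jobs. The regret is the expected loss relative to processing the best job throughout.

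Given a prior for $\theta$, the best strategy solves a dynamic program that is seldom tractable. The literature has therefore followed Lai and Robbins (1985). One considers only uniformly good strategies, whose regret at each fixed $\theta$ grows more slowly than every power of $N$, and minimizes the coefficient of $\log N$. For independent jobs with no precedence relation, Lai (1987) justified this approach by showing that a single rule is asymptotically optimal both at each $\theta$ and in the Bayes sense, with Bayes regret of order $(\log N)^2$. Two questions arise under precedence relations. What is the value of the dynamic program? Do uniformly good strategies still come close to it?

We answer both for the models of Section 2.3. These include nondegenerate linear and generalized linear bandits, and they allow side observations and Markovian rewards. There are three conclusions.
\begin{itemize}
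\item The minimal Bayes regret has order $(\log N)^2$ if the model is {\it self-resolving} (Section 2.4). Otherwise its order is $N^{\gamma(m)}$, with no logarithmic factor, where
\begin{equation}\label{gamma}
\gamma(m)=\frac{1}{3-2^{2-m}},\qquad m\in\{1,2,\ldots,\infty\}.
\end{equation}
The index $m$ is the least number of runs into which the groups preceding an irreversible decision can be cut, so that no run alone can settle that decision.
\item These orders are attained by explicit strategies that do not depend on the prior. Each exponent $\gamma(m)$ occurs on an open set of linear bandits with two parameters.
\item Unless the model is self-resolving, every uniformly good strategy has Bayes regret $N^{1-o(1)}$, although the optimum may be as small as $N^{1/3}$.
\end{itemize}

Irreversible allocation was studied by Hu and Wei (1989) for one job in each group. Fuh and Hu (2000) allowed Markovian rewards, and Chan, Fuh and Hu (2006, 2007) allowed several jobs in a group. These papers treat the regret at fixed $\theta$, as Graves and Lai (1997) do for unconstrained problems. Hu and Lee (2003) gave a Bayesian formulation with one job in each group. Logarithmic Bayes regret bounds without precedence relations are in Lai (1987) and Atsidakou et al.\ (2023). Chen (2021) and Jia, Li and Ravi (2023) obtained minimax rates for monotone sequences of actions on an interval. The minimax criterion does not detect the hierarchy (\ref{gamma}): outside the self-resolving case, the minimax regret of our models has order $N^{2/3}$ for every $m\geq2$.

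Several ingredients have predecessors. The square root law for one-stage Bayes sampling plans goes back to Guthrie and Johns (1959), the smaller powers for multistage plans to Hald and Keiding (1969, 1972), and the cube root law for sequential plans to Chernoff (1961). In those problems the number of stages is given. Here the strategy is fully sequential, and we show that the precedence relation imposes an effective number of stages, namely $m-1$. Related recursions for minimax regret appear in Perchet et al.\ (2016) and Simchi-Levi and Xu (2019). Our rank conditions resemble the observability conditions of partial monitoring; see Bart\'ok et al.\ (2014) and Kirschner, Lattimore and Krause (2023). The proofs below do not rely on the results of these papers.

Section 2 sets out the model and defines $m$. Lower bounds are stated in Section 3. Section 4 constructs the strategies and states the main theorems, and Section 5 applies them. The upper bounds are proved in Section 6 and the lower bounds in the Appendix.

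\section{Preliminaries}

\subsection{The scheduling problem}

Each job $a$ belongs to a group $i(a)\in\{1,\ldots,I\}$. When $a$ is processed for the $n$th time we observe $X_{an}$. Under $P_\theta$, the sequences $(X_{an})_{n\geq1}$ of different jobs are independent. The terms within one sequence may be dependent.

A strategy $\phi$ chooses jobs $\phi_1,\ldots,\phi_N$. Each choice may depend on $N$, on the earlier observations and on an independent randomizing variable. The precedence relation requires that
\begin{equation}\label{prec}
i(\phi_1)\leq i(\phi_2)\leq\cdots\leq i(\phi_N).
\end{equation}

\subsection{The objective function}

Let $\mu_a(\theta)$ be the mean reward of job $a$; for a Markov chain this is the stationary mean. Put $\Delta_a=\max_b\mu_b-\mu_a$, and call $a$ {\it optimal} at $\theta$ if $\Delta_a(\theta)=0$. Let $T_N(a)$ be the number of steps spent on $a$. The regret, and the Bayes regret for a prior density $\pi$, are
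\begin{equation}\label{regret}
R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_N(a),\qquad
\rho_N(\phi)=\int_\Theta R_N(\theta)\pi(\theta)\,d\theta .
\end{equation}
Our object of study is $\rho_N^*=\inf_\phi\rho_N(\phi)$. A strategy, specified for every $N$, is {\it good at} $\theta$ if $R_N(\theta)=o(N^\alpha)$ for all $\alpha>0$. It is {\it uniformly good} if it is good at every $\theta\in\Theta$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and the prior, but not on $N$, $\theta$ or $\phi$. We write $x\asymp y$ if $cy\leq x\leq Cy$.

\subsection{The assumptions}

We assume the following for some constant $K$.

\begin{itemize}
\item[C1.] $\Theta\subset{\bf R}^d$ is compact and convex with nonempty interior. The density $\pi$ is bounded, and is bounded away from zero on compact subsets of the interior of $\Theta$.

\item[C2.] For each job $a$ there are a matrix $M_a$ and a Lipschitz function $f_a$ with $\mu_a(\theta)=f_a(M_a\theta)$. The Kullback--Leibler divergence between the laws of $(X_{a1},\ldots,X_{an})$ under $\theta$ and $\theta'$ is at most $Kn\|M_a(\theta-\theta')\|^2$. There are estimates $\wht\eta_{an}$, based on these $n$ observations, such that
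\begin{equation}\label{tail}
P_\theta\{\|\wht\eta_{an}-M_a\theta\|\geq x\}\leq Ke^{-nx^2/K}\quad\mbox{for all }\theta\in\Theta,\ n\geq1,\ x>0 .
\end{equation}

\item[C3.] There are pairwise distinct affine functions $\lambda_a$ such that $\delta_a:=\max_b\lambda_b-\lambda_a$ satisfies $K^{-1}\delta_a\leq\Delta_a\leq K\delta_a$ on $\Theta$. The points at which three or more jobs are optimal lie in finitely many affine subspaces of dimension at most $d-2$. (For $d=1$ there are no such points.)
\end{itemize}

Assumption C2 says that job $a$ reveals $M_a\theta$ at the parametric rate and reveals nothing else. It holds for i.i.d.\ observations from a minimal exponential family whose natural parameter is a bi-Lipschitz function of $M_a\theta$ and stays in a compact subset of the interior of its domain. It also holds for a finite Markov chain with a fixed initial state, if the transition matrix is a bi-Lipschitz function of $M_a\theta$ with entries bounded away from zero. In both cases (\ref{tail}) follows from the usual exponential inequalities, once the estimate is projected onto the compact set $M_a\Theta$.

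The first half of C3 holds when the mean rewards are distinct affine functions, or a common smooth transform of these with positive derivative. The second half is a nondegeneracy condition. The assumptions need only hold in some parametrization.

\subsection{Walls and blind sets}

Let $\Theta_a$ be the set on which $a$ is optimal. Call $a$ {\it essential} if $\Theta_a$ has nonempty interior. The sets $\Theta_a$ of the essential jobs cover $\Theta$, since their union is closed and dense.

Two jobs are {\it neighbors} if at some interior point of $\Theta$ both are optimal and no other job is. Neighbors are essential. A {\it wall} is a pair $w=(a,b)$ of neighbors with $i(a)<i(b)$, and we put
\[
g_w=\lambda_a-\lambda_b .
\]
This affine function is not constant. Near the wall, its sign determines whether group $i(a)$ should be left. The sign must therefore be learned from groups $1,\ldots,i(a)$.

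We assume throughout that at least two groups contain essential jobs, since otherwise the best group is known in advance. Then a wall exists; see Lemma 3(b).

A set $B$ of jobs {\it resolves} $w$ if $g_w(\theta)$ is an affine function of $(M_{a'}\theta)_{a'\in B}$. Otherwise $B$ is {\it blind} to $w$. By linear algebra, $B$ is blind if and only if some vector $u$ satisfies
\begin{equation}\label{blind}
M_{a'}u=0\ \mbox{ for all }a'\in B,\qquad g_w(\theta+xu)=g_w(\theta)+x .
\end{equation}
We write $[s,t]$ for the set of jobs in groups $s,\ldots,t$ and call it a {\it run}.

The wall $w=(a,b)$ is {\it self-resolving} if $\{a\}$ resolves it. The model is self-resolving if all its walls are. Define
\begin{equation}\label{m}
\begin{split}
m(w)&=\mbox{the least number of runs, each blind to $w$, that partition }[1,i(a)],\\
m&=\min_w m(w).
\end{split}
\end{equation}
Here $m(w)=\infty$ if there is no such partition, that is, if one of the groups $1,\ldots,i(a)$ resolves $w$ by itself.

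\medskip
\noi{\bf Example 1: Alternating trials.}
Fix $\ell\geq1$ and let $\theta=(t,y_1,y_2)\in[0,\ell+2]\times[-\frac14,\frac14]^2$. There are $\ell+1$ groups with one job each, and
\[
\mu_j=2jt-j^2\quad(1\leq j\leq\ell),\qquad \mu_{\ell+1}=\mu_\ell+t+y_1+y_2-\ell-1 .
\]
Job $j\leq\ell$ measures $(t,y_1)$ if $j$ is odd and $(t,y_2)$ if $j$ is even. The last job measures $\theta$. All errors are independent and standard normal.

Every job is essential. The walls $(j,j+1)$ with $j<\ell$ lie at $t=j+\frac12$ and are self-resolving. The only other wall is $(\ell,\ell+1)$, which involves $t+y_1+y_2$. Each of the first $\ell$ jobs is blind to it, while any two consecutive ones resolve it. Hence $m=\ell$.

\section{A lower bound for the Bayes regret}

The following bounds apply to every strategy that obeys (\ref{prec}).

\begin{theorem}
Assume {\rm C1--C3}. For all large $N$ and every strategy $\phi$ the following hold.

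{\rm(a)} $\rho_N(\phi)\geq c(\log N)^2$.

{\rm(b)} If the model is not self-resolving, then $\rho_N(\phi)\geq cN^{\gamma(m)}$.

{\rm(c)} If the model is not self-resolving, there is a probability measure $\sigma$ on $\Theta$, depending only on the model, such that for every $h\geq1$,
\[
\sigma\{\theta:R_N(\theta)\leq h\}\geq\tfrac12\quad\mbox{implies}\quad\rho_N(\phi)\geq cN/h .
\]
\end{theorem}

The proof moves the parameter off a wall in a different direction for each blind run. We now describe the change of measure.

Fix a wall $w=(a,b)$. Choose a closed ball $O$ in the interior of $\Theta$, centered at a point where exactly $a$ and $b$ are optimal, such that $\Delta_{a'}\geq c$ on $O$ for all $a'\neq a,b$. Let $S$ be the intersection of $\{g_w=0\}$ with the concentric ball of half the radius. Let $\sigma$ be the uniform distribution on $S$.

We use finitely many vectors $u$ with $g_w(\theta+xu)=g_w(\theta)+x$. Choose $x_0\in(0,1]$ such that $S+xu\subset O$ for all these vectors and all $|x|\leq x_0$. Put
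\[
P^{x,u}=\int P_{\theta+xu}\,\sigma(d\theta),\qquad R^{x,u}=\int R_N(\theta+xu)\,\sigma(d\theta),
\]
and write $P^0$ for $P^{0,u}$, which does not depend on $u$. The map $(\theta,x)\mapsto\theta+xu$ is affine and one-to-one on $S\times[-x_0,x_0]$. So C1 gives
\begin{equation}\label{slab}
\rho_N(\phi)\geq c\int_{-x_0}^{x_0}R^{x,u}\,dx .
\end{equation}

For real $n\geq1$, call an event $(n,u)$-{\it limited} if it is determined by the randomizing variable, the observations of the jobs $a'$ with $M_{a'}u=0$, and the first $\lfloor n\rfloor$ observations of each other job. Let $F$ be the event that at least $N/2$ steps are spent in $[1,i(a)]$.

\begin{lemma}
Let $A$ be $(n,u)$-limited and let $|x|\leq x_0$.

{\rm(a)} There is a constant $K_1$ such that $|P^{x,u}(A)-P^0(A)|\leq|x|\sqrt{K_1n}$. Moreover, $P^{-x,u}(A)\geq\frac12$ implies $P^{x,u}(A)\geq\frac14\exp(-8K_1nx^2)$.

{\rm(b)} Suppose $P^0(A)\geq p>0$. If on $A$ at least $t$ steps are spent on jobs other than $a$ and $b$, then $\rho_N(\phi)\geq c_p\,t/\sqrt n$.

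{\rm(c)} Suppose $P^0(A)\geq p>0$. If $A\cap F$ is also $(n,u)$-limited, then $\rho_N(\phi)\geq c_pN/n$ and $\sup_\theta R_N(\theta)\geq c_pN/\sqrt n$.

\noi Here $c_p>0$ depends only on $p$, the model and the prior.
\end{lemma}

Lemma 1 and Theorem 1 are proved in the Appendix.

\section{Construction of rate optimal strategies}

\subsection{Outline of the construction}

In a self-resolving model, the information needed near a wall comes from a job that is nearly optimal there. A sequential rejection rule then suffices.

In other models the information must come from jobs whose loss per step is bounded away from zero. Suppose that we allow a Bayes regret of order $r$. We can afford $n_1=r$ observations from a first resolving run, and these determine $g_w$ to within $n_1^{-1/2}$. The parameters still in doubt have prior probability of order $n_1^{-1/2}$. For them we can afford $n_2=r\sqrt{n_1}$ observations from a second run, and so on. After $k$ runs, wrong decisions contribute about $N/n_k$ to the Bayes regret. Equating this with $r$ gives $r=N^{\gamma(k+1)}$. The next lemma shows that $m-1$ runs are available.

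\begin{lemma}
Let $w=(a,b)$ be a wall and let $k$ be an integer with $1\leq k<m(w)$. There are $1=s_0\leq s_1\leq\cdots\leq s_k\leq i(a)$ such that each run $[s_{j-1},s_j]$ resolves $w$.
\end{lemma}

\noi{\bf Proof.} Let $s_j$ be the least $s$ with $s_{j-1}\leq s\leq i(a)$ for which $[s_{j-1},s]$ resolves $w$. If $s_j=s_{j-1}$ for some $j$, the sequence continues as a constant. Otherwise, suppose that the construction first fails at step $j\leq k$. Then the runs $[s_{l-1},s_l-1]$ for $1\leq l<j$, together with $[s_{j-1},i(a)]$, partition $[1,i(a)]$ into $j<m(w)$ blind runs. This contradicts (\ref{m}). $\Box$

\medskip
Two further points need care. Sample sizes must fall gradually as the estimate of $g_w$ moves away from zero, so that no logarithmic factor is lost. Also, the estimates for different walls may contradict one another, and they must be combined into decisions that remain consistent from group to group.

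\subsection{A strategy for self-resolving models}

For neighbors $a$ and $b$, let $E(a,b)$ consist of the earlier job if their groups differ, and of both jobs otherwise. In a self-resolving model, $\lambda_b-\lambda_a$ is an affine function of $(M_{a'}\theta)_{a'\in E(a,b)}$. For walls this is the definition. Suppose that it failed for two neighbors in one group. Then some direction would change $\lambda_b-\lambda_a$ while leaving $\mu_a$ and $\mu_b$ fixed. This contradicts C3 near an interior point where exactly $a$ and $b$ are optimal.

Let $\Lambda\geq1$ bound the Lipschitz constants of these affine functions and of the $f_a$. Put
\[
\omega_n=\Lambda(2K\log N/n)^{1/2}.
\]
Let $n(a)$ be the current number of observations of job $a$. Let $\wht d_{ab}$ be the estimate of $\lambda_b-\lambda_a$ obtained by substituting $\wht\eta_{a'n(a')}$ for $M_{a'}\theta$, and put $\omega_{ab}=\sum_{a'\in E(a,b)}\omega_{n(a')}$.

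By Lemma 3(a) and (c) below, there is $H>0$ such that every essential job $a$ satisfies
\begin{equation}\label{H}
\delta_a\leq H\max\{(\lambda_b-\lambda_a)^+:b\mbox{ is a neighbor of }a\}\quad\mbox{on }\Theta .
\end{equation}
The strategy $\phi^0$ starts in group 1.

\medskip
\noi1. {\it Sampling.} Process each unrejected essential job of the current group once.

\smallskip
\noi2. {\it Testing.} Reject such a job $a$ if it has a neighbor $b$, in any group, with
\begin{equation}\label{reject}
\wht d_{ab}-\omega_{ab}\geq4H\omega_{n(a)} .
\end{equation}

\noi3. {\it Moving on.} If the group has no unrejected essential job, move to the next group. Return to step 1. If all essential jobs have been rejected, spend the remaining time on any job of group $I$.

\medskip
The margin in (\ref{reject}) ensures that a job is rejected only after it has supplied enough data for its later neighbors to be judged.

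\subsection{A strategy for general models}

Suppose $m\geq2$. The strategy $\phi^*(k,r)$ has two parameters. The first is an integer $k$ with $1\leq k<m$; when $m=\infty$ we also allow $k=\infty$. The second is a number $r\geq1$. Put
\begin{equation}\label{nj}
n_j=r^{2-2^{1-j}},\qquad\eps_j=n_j^{-1/2},\qquad\eps=\eps_k .
\end{equation}
Thus $n_0=1$, $n_j=r\sqrt{n_{j-1}}$ and $n_\infty=r^2$. Each wall $w=(a,b)$ has a {\it sampling plan}, which produces an estimate $\wht g_w$ of $g_w(\theta)$.

\medskip
{\it The plan for finite $k$.} Take the runs of Lemma 2. Let $\wht g_j(n)$ be the plug-in estimate of $g_w(\theta)$ from the first $n$ observations of each job in $[s_{j-1},s_j]$. Set $\wht g_0=0$. For $j=1,\ldots,k$, let $L_j$ be the least element of $\{1,2,4,\ldots\}$ with
\begin{equation}\label{L}
L_j\geq n_j\bigl(1+|\wht g_{j-1}|/\eps_{j-1}\bigr)^{-3/2}.
\end{equation}
Obtain the first $L_j$ observations of each job in $[s_{j-1},s_j]$, and set $\wht g_j=\wht g_j(L_j)$. The output is $\wht g_w=\wht g_k$. Stage $j+1$ begins in the group where stage $j$ ends, so the plan respects (\ref{prec}).

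\smallskip
{\it The plan for $k=\infty$.} Take a single group, not later than $i(a)$, that resolves $w$. Compute its plug-in estimate $\wht g(n)$ for $n=1,2,4,\ldots$. Stop at the first $n$ for which
\begin{equation}\label{stop}
n\geq r^2\quad\mbox{or}\quad|\wht g(n)|\geq\eps(r^2/n)^{3/4},
\end{equation}
and output the last estimate.

\medskip
Let $\cW_i$ be the set of walls $(a,b)$ with $i(a)\leq i$. An $i$-{\it chamber} is a set with nonempty interior of the form
\[
\{\theta\in\Theta:\ \kappa_wg_w(\theta)\geq0\mbox{ for all }w\in\cW_i\},\qquad\kappa_w=\pm1 .
\]
Every $(i-1)$-chamber is the union of the $i$-chambers that it contains. Call an $i$-chamber {\it early} if the optimal job lies in $[1,i]$ at almost all of its points. The strategy starts with $i=1$ and $Q_0=\Theta$.

\medskip
\noi1. {\it Experimentation.} Take all observations that the plans of all the walls require from group $i$. Observations already taken are reused. The estimates $\wht g_w$, $w\in\cW_i$, are now available.

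\smallskip
\noi2. {\it Decision.} With the maximum over an empty set taken as zero, put
\begin{equation}\label{V}
V_i(\theta')=\max_{w\in\cW_i}\bigl(|\wht g_w-g_w(\theta')|-\tfrac12|g_w(\theta')|\bigr)^+ .
\end{equation}
Among the $i$-chambers $Q\subset Q_{i-1}$, let $Q_i$ minimize $\min_QV_i$. If $Q_i$ is early, as it must be for $i=I$, go to step 3. Otherwise increase $i$ by one and return to step 1.

\smallskip
\noi3. {\it Exploitation.} Remain in group $i$ and use successive elimination (Even-Dar, Mannor and Mansour, 2006). In round $n=1,2,\ldots$, bring each unrejected job up to $n$ observations. Then reject $a$ if $f_a(\wht\eta_{an})<f_b(\wht\eta_{bn})-2\omega_n$ for some unrejected $b$. Here $\omega_n$ is defined as before, with $\Lambda$ bounding the Lipschitz constants of the $f_a$.

\medskip
Both $\phi^0$ and $\phi^*(k,r)$ terminate as soon as $N$ steps have been used.

\begin{theorem}
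Assume {\rm C1--C3}. As $N\to\infty$,
\begin{equation}\label{main}
\rho_N^*\asymp
\begin{cases}
(\log N)^2&\mbox{if the model is self-resolving},\\
N^{\gamma(m)}&\mbox{otherwise}.
\end{cases}
\end{equation}
In the first case the order is attained by $\phi^0$, which also has $R_N(\theta)=O(\log N)$ at every $\theta$. In the second case it is attained by $\phi^*(m-1,N^{\gamma(m)})$ if $m\geq2$, and by any strategy if $m=1$.
\end{theorem}

When $m=1$ there is no uniformly good strategy, since such a strategy would have $\rho_N(\phi)=o(N)$ by dominated convergence. The next theorem compares the criteria in the remaining cases.

\begin{theorem}
Assume {\rm C1--C3}. Suppose that the model is not self-resolving and that $2\leq m\leq\infty$.

{\rm(a)} Uniformly good strategies exist, and each of them has $\rho_N(\phi)=N^{1-o(1)}$.

{\rm(b)} Let $0<\alpha\leq1-\gamma(m)$. If $R_N(\theta)=O(N^\alpha)$ at every $\theta$, then $\liminf\rho_N(\phi)/N^{1-\alpha}>0$. Some such strategy has $\rho_N(\phi)=O(N^{1-\alpha})$.

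{\rm(c)} If $\phi$ is good at Lebesgue almost every $\theta$, then $\rho_N(\phi)\geq N^{\gamma(m-1)-o(1)}$. Some such strategy has $\rho_N(\phi)=O(N^{\gamma(m-1)})$.

{\rm(d)} $\inf_\phi\sup_\theta R_N(\theta)\asymp N^{2/3}$.
\end{theorem}

\noi{\bf Remark 1.} By Theorems 2 and 3, some uniformly good strategy has Bayes regret of the optimal order if and only if the model is self-resolving. In every other model, the solution of the dynamic program is not uniformly good. Requiring goodness only almost everywhere costs exactly one step in the hierarchy (\ref{gamma}).

\smallskip
\noi{\bf Remark 2.} These results show what each half of the positive information assumption A2 of Chan, Fuh and Hu (2007) contributes. Its first half says that group 1 identifies $\theta$. This gives $m=\infty$, and hence $\rho_N^*=O(N^{1/3})$. Its second half says that a job $a$ distinguishes $\Theta_a$ from the parameters whose best job comes later. By (\ref{blind}) with $B=\{a\}$, this makes the model self-resolving. So Theorem 3 concerns models outside that assumption.

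\smallskip
\noi{\bf Remark 3.} Theorem 2 gives orders and does not identify leading constants. Assumption C3 excludes curved walls, unless a change of parameter straightens them. It also excludes jobs with identical mean reward functions.

\section{Examples}

\noi{\bf Example 2: Linear bandits in general position.}
Let $d\geq2$, and let job $a$ give independent $N(z_a^\top\theta+\nu_a,1)$ rewards, with $z_a$ and $\nu_a$ known. Take $M_a=z_a^\top$ and $\lambda_a=\mu_a$. For almost every choice of the $z_a$, the following hold:
\begin{itemize}
\item any $d$ or fewer of the $z_a$ are linearly independent;
\item for distinct $a,b,b'$, the vectors $z_a-z_b$ and $z_a-z_{b'}$ are linearly independent;
\item for $a\neq b$, the vector $z_a-z_b$ is not spanned by fewer than $d$ of the $z_{a'}$, $a'\neq b$.
\end{itemize}
Then C2 and C3 hold. A subset of $[1,i(a)]$ is blind to the wall $(a,b)$ exactly when it has fewer than $d$ jobs. In particular, no wall is self-resolving.

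Let $i_0$ be the first group with an essential job, so that the earlier groups serve only as trials. By Lemma 3(b), some wall has $i(a)=i_0$. Hence $m$ is the least number of runs, each with fewer than $d$ jobs, that partition $[1,i_0]$. If every group has $J$ jobs, then
\[
m=\infty\ \mbox{ for }J\geq d,\qquad m=\Bigl\lceil\frac{i_0}{\lfloor(d-1)/J\rfloor}\Bigr\rceil\ \mbox{ for }J<d .
\]
For $d=2$ we get $m=i_0$ when $J=1$, and $m=\infty$ when $J=2$. Any value of $i_0$ can be arranged by giving the earlier jobs low intercepts. Thus every exponent in (\ref{gamma}) occurs on an open set of models with $d=2$.

For instance, let $d=2$ and $J=1$. With no trial phase the Bayes regret is linear. One, two and three trial phases reduce its order to $N^{1/2}$, $N^{2/5}$ and $N^{4/11}$. Merging two trial phases, so that the manager can alternate between them, reduces it to $N^{1/3}$.

\medskip
\noi{\bf Example 3: Multi-phase project management.}
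In Example 3 of Chan, Fuh and Hu (2007), $\theta=(\alpha_1,\ldots,\alpha_J,\beta)$ ranges over a compact box in the positive orthant. The phases have times $0<t_1<\cdots<t_I$. Project $j$ in phase $i$ gives normal rewards with standard deviation $(e^{t_i\beta}-1)^{-1}$ and mean $\alpha_jh_i(\beta)$, where $h_i(\beta)=t_i^2/(e^{t_i\beta}-1)$. Each phase $i$ is best on a $\beta$-interval $D_i$ of positive length.

Assumption C2 holds with $M_{ij}\theta=(\alpha_j,\beta)$. The derivative $(\log h_i)'=-t_i/(1-e^{-t_i\beta})$ is strictly decreasing in $t_i$, so the functions $\log h_i$ cross transversally. It follows that
\[
\Delta_{ij}(\theta)\asymp\max_l\alpha_l-\alpha_j+\dist(\beta,D_i).
\]
Take a convex piecewise affine function of $\beta$ whose maximal intervals of linearity are the $D_i$, and let $\psi_i$ be its affine piece on $D_i$. Then C3 holds with $\lambda_{ij}=\alpha_j+\psi_i(\beta)$. Every $g_w$ is a function of $\beta$ alone. The model is therefore self-resolving, and $\rho_N^*\asymp(\log N)^2$.

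\section{Proof of the upper bounds}

We begin with the geometry. Part (c) of the next lemma is an error bound of the type introduced by Hoffman (1952).

\begin{lemma}
{\rm(a)} If $a$ is essential, then $\Theta_a=\{\theta\in\Theta:\lambda_a(\theta)\geq\lambda_b(\theta)$ for all neighbors $b$ of $a\}$.

{\rm(b)} If $[1,i]$ and $[i+1,I]$ both contain essential jobs, some wall $(a,b)$ has $i(a)\leq i<i(b)$. In an $i$-chamber that is not early, the optimal job lies in $[i+1,I]$ almost everywhere.

{\rm(c)} Let $h_1,\ldots,h_n$ be nonconstant affine functions such that $Q=\{\theta\in\Theta:h_l(\theta)\geq0$ for all $l\}$ has nonempty interior. Then there is a constant $C_Q$ with $\dist(\theta,Q)\leq C_Q\max_l(-h_l(\theta))^+$ on $\Theta$.
\end{lemma}

\noi{\bf Proof.} We use two facts. First, by C3, any two nonempty open subsets of $\Theta$ can be joined by a segment on which at most two jobs are optimal at each point. Second, a nonconstant affine function that is nonnegative on a set is positive on its interior.

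(a) Let $Q$ be the set on the right. If $Q\neq\Theta_a$, join the interior of $\Theta_a$ to the open set $({\rm int}\,Q)\setminus\Theta_a$ by such a segment. At the last point of the segment that lies in $\Theta_a$, job $a$ is tied with exactly one other job $b$. So $b$ is a neighbor of $a$, and $\lambda_a-\lambda_b$ vanishes at an interior point of $Q$. This is impossible.

(b) Let $Q\subset\Theta$ be convex. Suppose that $Q$ contains an open set on which the unique optimal job lies in $[1,i]$, and another on which it lies in $[i+1,I]$. Join them by such a segment. By continuity, at some point of the segment exactly two jobs $a,b$ are optimal, with $i(a)\leq i<i(b)$. Then $w=(a,b)$ belongs to $\cW_i$, and $g_w$ vanishes at an interior point of $Q$. Taking $Q=\Theta$ proves the first claim. This situation cannot occur in an $i$-chamber, which proves the second.

(c) Take $\theta_0\in Q$ and $c>0$ with $h_l(\theta_0)\geq c$ for all $l$. Let $t=\max_l(-h_l(\theta))^+$. The point $(c\theta+t\theta_0)/(c+t)$ lies in $Q$, and its distance from $\theta$ is at most $t\,{\rm diam}(\Theta)/c$. $\Box$

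\medskip
Let $G$ be the event that $\Lambda\|\wht\eta_{an}-M_a\theta\|\leq\omega_n$ for all $a$ and all $n\leq N$. By (\ref{tail}), $P_\theta(G^c)\leq C/N$. So $G^c$ contributes at most $C$ to the regret of any strategy. Define
\[
\Psi_N(\theta)=1+\sum_{a:\Delta_a(\theta)>0}\min\Bigl\{N\Delta_a(\theta),\frac{\log N}{\Delta_a(\theta)}\Bigr\}.
\]
Then $\Psi_N(\theta)=O(\log N)$ for each $\theta$, and $\sup_\theta\Psi_N(\theta)\leq C\sqrt{N\log N}$.

A positive $\Delta_a$ is comparable to $|\lambda_b-\lambda_a|$ for some $b\neq a$. By C1, each such difference is a nonzero constant or has a bounded density under $\pi$. Therefore
\begin{equation}\label{Psi}
\int\Psi_N\,\pi\,d\theta\leq C\log N+C\int_0^C\min\Bigl\{Nx,\frac{\log N}x\Bigr\}dx\leq C(\log N)^2 .
\end{equation}

\subsection{Self-resolving models}

Consider $\phi^0$ on the event $G$. There $|\wht d_{ab}-(\lambda_b-\lambda_a)|\leq\omega_{ab}$ at every test. By (\ref{reject}), each rejected job $a$ satisfies
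\begin{equation}\label{margin}
\delta_a(\theta)\geq4H\omega_{n(a)} .
\end{equation}
In particular, no optimal job is rejected. Some essential job is optimal, so the last clause of step 3 is never used.

Suppose that $\delta_a>0$ and that $a$ survives the test after its $n$th observation. By (\ref{H}), it has a neighbor $b$ with $\lambda_b-\lambda_a\geq\delta_a/H$. Note that $\delta_b\leq\delta_a$.

If $b\in E(a,b)$, then either $n(b)=n$, or $b$ has already been rejected. In the latter case (\ref{margin}) gives $\omega_{n(b)}\leq\delta_a/(4H)$. Thus in every case $\omega_{ab}\leq2\omega_n+\delta_a/(4H)$. Since (\ref{reject}) fails,
\[
\frac{\delta_a}H\leq\wht d_{ab}+\omega_{ab}<4H\omega_n+2\omega_{ab}\leq(4H+4)\omega_n+\frac{\delta_a}{2H}.
\]
Hence $n\leq C\log N/\delta_a^2$. It follows that $R_N(\theta)\leq C\Psi_N(\theta)$. Together with (\ref{Psi}) and Theorem 1(a), this proves Theorem 2 for self-resolving models.

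\subsection{The sampling plans}

We regard each plan as a function of the whole array $(X_{an})$, whether or not the strategy completes it. Let $L$ be the sum, over all plans, of the numbers of observations they require.

\begin{lemma}
For each $\theta$ there is a random variable $W\geq0$ such that
\begin{equation}\label{accuracy}
|\wht g_w-g_w(\theta)|\leq\tfrac12|g_w(\theta)|+W\eps\quad\mbox{for all walls }w,
\end{equation}
and $E_\theta W^p\leq C_p$ for every $p\geq1$. Moreover,
\begin{equation}\label{cost}
L\leq C\eps^{-2}\quad\mbox{and}\quad\int E_\theta L\ \pi(\theta)\,d\theta\leq Cr .
\end{equation}
The constants may depend on $k$, but not on $r$ or $\theta$.
\end{lemma}

\noi{\bf Proof.} It suffices to treat one wall. Write $g=g_w(\theta)$. Say that a variable has {\it bounded moments} if each of its moments is bounded uniformly in $r$ and $\theta$. Sums and products of such variables have bounded moments. No independence will be needed.

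\smallskip
{\it Finite $k$.} With $n$ ranging over the elements of $\{1,2,4,\ldots\}$ not exceeding $2n_j$, put
\begin{equation}\label{Z}
Z_j=\max_n\frac{|\wht g_j(n)-g|}{\eps_j(n_j/n)^{2/3}}
\leq\sum_n\Bigl(\frac n{n_j}\Bigr)^{1/6}\sqrt n\,|\wht g_j(n)-g| .
\end{equation}
By (\ref{tail}) and Minkowski's inequality, $Z_j$ has bounded moments. Let $e_j=|\wht g_j-g|$. Since $L_j\leq2n_j$, (\ref{L}) and (\ref{Z}) give
\begin{equation}\label{rec}
e_j\leq Z_j\eps_j\bigl(1+|\wht g_{j-1}|/\eps_{j-1}\bigr).
\end{equation}

Put $q=r^{-2^{-k}}$, so that $\eps_j/\eps_{j-1}=r^{-2^{-j}}\leq q\leq1$ for $j\leq k$. Define $Y_1=Z_1$ and $Y_j=Z_j(1+Y_{j-1})$. We claim that
\begin{equation}\label{ind}
e_j\leq Y_j(\eps_j+q|g|).
\end{equation}
For $j=1$ this follows from (\ref{rec}), because $\wht g_0=0$. For $j>1$, substitute $|\wht g_{j-1}|\leq|g|+Y_{j-1}(\eps_{j-1}+q|g|)$ in (\ref{rec}). This gives
\[
e_j\leq Z_j\bigl(\eps_j+q|g|+Y_{j-1}\eps_j+q^2Y_{j-1}|g|\bigr),
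\]
which implies (\ref{ind}).

If $qY_j\leq\frac12$, then $qY_j|g|\leq|g|/2$. If $qY_j>\frac12$, then $|g|/\eps_j\leq Cr=Cq^{-2^k}\leq C(2Y_j)^{2^k}$. In both cases (\ref{ind}) yields
\begin{equation}\label{ej}
e_j\leq\tfrac12|g|+W_j\eps_j,\qquad W_j:=Y_j+CY_j^{1+2^k},
\end{equation}
and $W_j$ has bounded moments. Taking $j=k$ proves (\ref{accuracy}).

Next, (\ref{ej}) implies $|g|\leq2|\wht g_j|+2W_j\eps_j$. Hence
\[
1+|g|/\eps_j\leq2(1+W_j)\bigl(1+|\wht g_j|/\eps_j\bigr).
\]
By the definition of $L_{j+1}$, for $1\leq j<k$,
\[
E_\theta L_{j+1}\leq1+Cn_{j+1}\bigl(1+|g|/\eps_j\bigr)^{-3/2}.
\]
Since $g$ has a bounded density under $\pi$, the prior mean of the right side is at most $1+Cn_{j+1}\eps_j=1+Cr$. Also $L_1\leq2r$, and $L_j\leq2\eps^{-2}$ for all $j$. This proves (\ref{cost}).

\smallskip
{\it The case $k=\infty$.} Here $\eps=1/r$. Define $Z$ as in (\ref{Z}), with $\wht g(n)$, $r^2$ and $\eps$ in place of $\wht g_j(n)$, $n_j$ and $\eps_j$. Let $\tau\leq2r^2$ be the sample size at which the plan stops. Put $t=r^2/\tau$ and $e=|\wht g(\tau)-g|$.

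By Young's inequality,
\[
e\leq Z\eps t^{2/3}\leq\tfrac13\eps t^{3/4}+CZ^9\eps .
\]
By (\ref{stop}), $\eps t^{3/4}\leq\eps+|g|+e$. Hence $e\leq\frac12|g|+C(1+Z^9)\eps$, which is (\ref{accuracy}).

If $\tau>1$, the plan did not stop at $n=\tau/2$. So $n<r^2$ and $|g|\leq(1+Z)\eps(r^2/n)^{3/4}$. These give $1+|g|/\eps\leq(2+Z)(r^2/n)^{3/4}$, and therefore
\[
E_\theta\tau\leq1+Cr^2\bigl(1+|g|/\eps\bigr)^{-4/3}.
\]
The prior mean of the right side is at most $1+Cr^2\eps=1+Cr$. $\Box$

\subsection{General models}

The next lemma uses only the property (\ref{accuracy}) of the estimates.

\begin{lemma}
The regret of $\phi^*(k,r)$ satisfies
\begin{equation}\label{master}
R_N(\theta)\leq CE_\theta L+CN\sum_w|g_w(\theta)|\,P_\theta\{CW\eps\geq|g_w(\theta)|\}+C\Psi_N(\theta).
\end{equation}
\end{lemma}

\noi{\bf Proof.} We show by induction on $i$ that
\begin{equation}\label{dist}
\dist(\theta,Q_i)\leq C\sum_w|g_w(\theta)|\,{\bf1}\{|g_w(\theta)|\leq CW\eps\}.
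\end{equation}
This is trivial for $i=0$. If it holds for $i-1$, then $\dist(\theta,Q_{i-1})\leq CW\eps$. By (\ref{accuracy}), $V_i(\theta)\leq W\eps$. The function $V_i$ has a Lipschitz constant that does not depend on the data. So by the choice of $Q_i$, some $\theta'\in Q_i$ has $V_i(\theta')\leq CW\eps$.

Suppose that $\theta$ violates the inequality of $Q_i$ that belongs to the wall $w$. Then $g_w(\theta)g_w(\theta')\leq0$, and (\ref{V}) gives
\[
|g_w(\theta)|+|g_w(\theta')|=|g_w(\theta)-g_w(\theta')|
\leq\tfrac12\bigl(|g_w(\theta)|+|g_w(\theta')|\bigr)+V_i(\theta)+V_i(\theta').
\]
Thus $|g_w(\theta)|\leq CW\eps$. There are finitely many chambers, so Lemma 3(c) gives (\ref{dist}).

Now let $i$ be the group in which exploitation begins. The chamber $Q_i$ is early. If $i>1$, it is contained in $Q_{i-1}$, which is not early. By Lemma 3(b), group $i$ contains an optimal job at almost every point of $Q_i$, and hence at every point by continuity. It follows from C3 that
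\[
D:=\min_{a:\,i(a)=i}\Delta_a(\theta)\leq C\,\dist(\theta,Q_i).
\]

On $G$, a best job of group $i$ is never rejected, and a job $a$ that survives round $n$ has $\Delta_a\leq D+4\omega_n$. So a job with $\Delta_a>2D$ is processed at most $1+C\log N/\Delta_a^2$ times during exploitation. On $G$, the loss during exploitation is therefore at most $2ND+C\Psi_N(\theta)$. The loss during experimentation is at most $CL$. Taking expectations and using (\ref{dist}) proves (\ref{master}). $\Box$

\medskip
\noi{\bf Completion of the proof of Theorem 2.} By Lemma 4, $P_\theta\{CW\eps\geq x\}\leq C(1+x/\eps)^{-3}$. Each $g_w$ has a bounded density under $\pi$, and $\int_0^\infty x(1+x/\eps)^{-3}dx=\eps^2/2$. Integrating (\ref{master}) and using (\ref{Psi}) and (\ref{cost}), we obtain
\begin{equation}\label{bayes}
\rho_N\bigl(\phi^*(k,r)\bigr)\leq C\bigl\{r+N\eps^2+(\log N)^2\bigr\},\qquad\eps^{-2}=r^{2-2^{1-k}} .
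\end{equation}
For $k=m-1$ and $r=N^{\gamma(m)}$ we have $N\eps^2=r$. So (\ref{bayes}) matches Theorem 1(b). For $m=1$ the trivial bound $\rho_N(\phi)\leq CN$ does so. $\Box$

\medskip
\noi{\bf Proof of the upper bounds in Theorem 3.}

(a) and (d). Take $k=1$. Then (\ref{accuracy}) holds with $W=\max_w|\wht g_w-g_w(\theta)|/\eps$, and (\ref{tail}) gives $P_\theta\{CW\eps\geq x\}\leq Ce^{-crx^2}$. For $r=(\log N)^2$, the middle term of (\ref{master}) tends to zero at each $\theta$. Hence $R_N(\theta)=O((\log N)^2)$, and the strategy is uniformly good. For $r=N^{2/3}$, the middle term is at most $CN/\sqrt r$ uniformly in $\theta$. Hence $\sup_\theta R_N(\theta)\leq CN^{2/3}$.

(b) Take $k=m-1$ and choose $r$ so that $\eps^{-2}=N^\alpha$. Then $r\leq N^{\gamma(m)}\leq N^{1-\alpha}$, and (\ref{bayes}) gives $\rho_N=O(N^{1-\alpha})$. At a fixed $\theta$, the middle term of (\ref{master}) is $O(N\eps^p)$ for every $p$. Since $L\leq CN^\alpha$, we have $R_N(\theta)=O(N^\alpha)$.

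(c) For $m=2$ the uniformly good strategy of (a) suffices, because $\gamma(1)=1$. Let $m\geq3$. For each wall, take the runs of Lemma 2 with $k=m-1$, or a single resolving group if $m=\infty$. We add a screening stage to the plan.

Compute an estimate $\widetilde g$ of $g=g_w(\theta)$ from $\lceil(\log N)^2\rceil$ observations of each job in the first run, or in the resolving group. Put $\zeta=(\log N)^{-1/4}$. If $|\widetilde g|\geq\zeta$, output $\widetilde g$. Otherwise apply the plan with $k=m-2$ and $r=N^{\gamma(m-1)}$ to the remaining runs, or to the resolving group. Lemma 4 applies to this second plan, since its proof did not use $s_0=1$.

The event $A=\{|\widetilde g-g|>\zeta/3\}$ has probability at most $C\exp\{-c(\log N)^{3/2}\}$, which is $O(N^{-p})$ for every $p$. Outside $A$, the inequality $|\widetilde g|\geq\zeta$ implies $|\widetilde g-g|\leq|g|/2$. So (\ref{accuracy}) holds once we add $|\widetilde g-g|{\bf1}_A/\eps$ to $W$ for each wall. These terms have bounded moments, by the Cauchy--Schwarz inequality. Hence (\ref{master}) and (\ref{bayes}) remain valid, and $\rho_N=O(N^{\gamma(m-1)})$.

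Finally, suppose that $g_w(\theta)\neq0$ for all $w$. For large $N$, a plan goes beyond screening only on its event $A$. Thus $E_\theta L=O((\log N)^2)$, and (\ref{master}) gives $R_N(\theta)=O((\log N)^2)$. The strategy is therefore good outside finitely many hyperplanes. $\Box$

\section{Appendix}

We use the notation of Section 3 and write $\rho=\rho_N(\phi)$. Let $\theta\in S$ and $|x|\leq x_0$. By C3 and the choice of $O$,
\begin{equation}\label{gaps}
\Delta_{a'}(\theta+xu)\geq c|x|\quad\mbox{if $x>0$ and $a'\neq a$, or if $x<0$ and $a'\neq b$.}
\end{equation}

\subsection{Proof of Lemma 1}

(a) Restrict all measures to the $\sigma$-field of $(n,u)$-limited events. Jobs with $M_{a'}u=0$ have the same law at $\theta+xu$ for every $x$. By C2 and the independence of the jobs, the divergence between $P_{\theta+xu}$ and $P_{\theta+x'u}$ is at most $K_1n(x-x')^2$ for some constant $K_1$. By convexity, the same bound holds for $P^{x,u}$ and $P^{x',u}$.

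The first claim now follows from Pinsker's inequality. For the second, the data processing inequality gives
\[
4K_1nx^2\geq P^{-x,u}(A)\log\frac1{P^{x,u}(A)}-\log2 .
\]

(b) Put $x_1=n^{-1/2}\min\{x_0,\,p/(4\sqrt{K_1})\}$. For $|x|\leq x_1$, part (a) gives $P^{x,u}(A)\geq p/2$, and hence $R^{x,u}\geq cpt$. Now apply (\ref{slab}).

(c) Both $A\cap F$ and $A\setminus F$ are $(n,u)$-limited, and one of them has $P^0$-probability at least $p/2$. By (a), its $P^{x,u}$-probability is at least $p/4$ for $|x|\leq x_1$.

If this event is $A\cap F$, then on it at least $N/2$ steps are spent on jobs other than $b$. By (\ref{gaps}), $R^{x,u}\geq cpN|x|$ for $-x_1\leq x<0$. If it is $A\setminus F$, then at least $N/2$ steps are spent on jobs other than $a$, and the same bound holds for $0<x\leq x_1$. The first assertion follows from (\ref{slab}), and the second by taking $|x|=x_1$. $\Box$

\subsection{Proof of Theorem 1}

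{\it Part (a).} Take any wall $w=(a,b)$, and any $u$ with $g_w(\theta+xu)=g_w(\theta)+x$. For $N^{-1/4}\leq x\leq x_0$, put $n=\log N/(64K_1x^2)$. Then $1\leq n<N/2$ for large $N$. The event $A$ that at most $n$ steps are spent in $[1,i(a)]$ is $(n,u)$-limited, by (\ref{prec}).

If $P^{-x,u}(A)<\frac12$, then (\ref{gaps}) gives $R^{-x,u}\geq cxn\geq c\log N/x$. Otherwise Lemma 1(a) gives $P^{x,u}(A)\geq\frac14N^{-1/8}$, and so
\[
R^{x,u}\geq cxN^{7/8}\geq cN^{3/8}/x .
\]
In either case $R^{x,u}+R^{-x,u}\geq c\log N/x$. Integrating over $[N^{-1/4},x_0]$ and using (\ref{slab}) proves (a).

\medskip
{\it Part (b) for finite $m$.} Take a wall with $m(w)=m$. Let $B_1,\ldots,B_m$ be blind runs that partition $[1,i(a)]$, listed in order. Let $u_j$ satisfy (\ref{blind}) for $B_j$, and let $T_j$ be the number of steps spent in $B_j$. For $j<m$, the run $B_j$ contains neither $a$ nor $b$.

Put $p=1/(2m)$. Choose $C_0\geq1$ with $c_pC_0>1$, and set
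\[
r=C_0(1+\rho),\qquad n_0=1,\qquad n_j=r\sqrt{n_{j-1}} .
\]
The sequence $n_j$ is nondecreasing. Let $A_j=\{T_1\leq n_1,\ldots,T_j\leq n_j\}$, with $A_0$ the whole sample space.

For $1\leq j<m$, the event $A_{j-1}\cap\{T_j>n_j\}$ is $(n_{j-1},u_j)$-limited. To see this, run the strategy until one of three things happens: it makes a choice that forces $T_l>n_l$ for some $l<j$, it chooses a job beyond $B_j$, or the horizon is reached. By (\ref{prec}), the event is decided at that moment. Up to then the strategy has seen at most $n_{j-1}$ observations of each job before $B_j$, and none of any job after $B_j$.

If this event had $P^0$-probability at least $p$, Lemma 1(b) would give
\[
\rho\geq c_p\,n_j/\sqrt{n_{j-1}}=c_pr>\rho,
\]
which is absurd. Summing over $j$, we obtain $P^0(A_{m-1})\geq1-(m-1)p\geq\frac12$.

The same reasoning shows that $A_{m-1}$ and $A_{m-1}\cap F$ are $(n_{m-1},u_m)$-limited. By Lemma 1(c),
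\begin{equation}\label{last}
r\geq\rho\geq cN/n_{m-1}.
\end{equation}
Since $n_{m-1}=r^{2-2^{2-m}}$, this gives $r\geq cN^{\gamma(m)}$. Hence $\rho\geq cN^{\gamma(m)}$ for large $N$.

\medskip
{\it Part (b) for $m=\infty$.} Take a wall $(a,b)$ that is not self-resolving, and let $u$ satisfy (\ref{blind}) for $B=\{a\}$. Let $T$ be the number of steps spent on the jobs of $[1,i(a)]$ other than $a$. A job is chosen before its observation is seen. So for every $n\geq1$, the events $\{T>n\}$, $\{T\leq n\}$ and $\{T\leq n\}\cap F$ are $(n,u)$-limited.

Put $r=C_0(1+\rho)$, where $C_0\geq1$ and $c_{1/2}C_0>1$, and take $n=r^2$. If $P^0\{T>n\}\geq\frac12$, then Lemma 1(b) gives $\rho\geq c_{1/2}r>\rho$. Therefore $P^0\{T\leq n\}\geq\frac12$, and Lemma 1(c) gives $r\geq\rho\geq cN/r^2$. Hence $\rho\geq cN^{1/3}$ for large $N$.

\medskip
{\it Part (c).} Whatever the value of $m$, take a wall that is not self-resolving. Let $\sigma$ be its measure from Section 3, and define $u$ and $T$ as in the preceding case. For $\theta\in S$ we have $R_N(\theta)\geq cE_\theta T$. If $\sigma\{R_N\leq h\}\geq\frac12$, then Markov's inequality gives $P^0\{T\leq Ch\}\geq\frac14$ for some $C\geq1$. Lemma 1(c) now yields
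\begin{equation}\label{trade}
\rho\geq cN/h\qquad\mbox{and}\qquad\sup_\theta R_N(\theta)\geq cN/\sqrt h .
\end{equation}
The first inequality proves (c). $\Box$

\subsection{Proof of the lower bounds in Theorem 3}

(a) and (b). Suppose that $R_N(\theta)=O(N^\alpha)$ at every $\theta$. As $t\to\infty$, the sets $\{\theta:R_N(\theta)\leq tN^\alpha\mbox{ for all }N\}$ increase to $\Theta$. So for some $t\geq1$, this set has $\sigma$-measure at least $\frac12$. Theorem 1(c) gives $\rho\geq cN^{1-\alpha}/t$ for large $N$, which proves (b). For a uniformly good strategy this holds for every $\alpha>0$. Since $\rho\leq CN$, part (a) follows.

(d) Apply the second inequality of (\ref{trade}) with $h=1+\sup_\theta R_N(\theta)$.

(c) For $m=\infty$ the bound is Theorem 1(b). Let $m$ be finite and fix $0<\alpha<\frac13$. We repeat the proof of Theorem 1(b), now with $n_1=N^\alpha$ and $n_j=r\sqrt{n_{j-1}}$ for $j\geq2$. By Theorem 1(b), $r\geq N^\alpha$ for large $N$, so this sequence is again nondecreasing.

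Only the step $j=1$ changes. The variable $T_1$ is determined by the randomizing variable and the observations from $B_1$. So its law under $P^{x,u_1}$ does not depend on $x$. By Markov's inequality,
\[
P^0\{T_1>n_1\}\leq\frac1{2x_0}\int_{-x_0}^{x_0}\int\min\bigl\{1,\,CN^{-\alpha}R_N(\theta+xu_1)\bigr\}\,\sigma(d\theta)\,dx .
\]
The strategy is good almost everywhere, so the right side tends to zero by dominated convergence. It is therefore less than $p$ for large $N$, and (\ref{last}) holds.

Now $n_{m-1}\leq r^{2-2^{3-m}}N^\alpha$. Hence (\ref{last}) gives $r\geq cN^{(1-\alpha)\gamma(m-1)}$. As $\alpha$ may be taken arbitrarily small, (c) follows. $\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
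\item Bart\'ok, G., Foster, D. P., P\'al, D., Rakhlin, A. and Szepesv\'ari, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. {\it Math. Oper. Res.} {\bf 39} 967--997.
\item Chan, H. P., Fuh, C.-D. and Hu, I. (2006). Multi-armed bandit problem with precedence relations. {\it IMS Lecture Notes Monogr. Ser.} {\bf 52} 223--235.
\item Chan, H. P., Fuh, C.-D. and Hu, I. (2007). Optimal strategies for a class of sequential control problems with precedence relations. {\it Ann. Statist.} {\bf 35} 1722--1748.
\item Chen, N. (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.
\item Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf 1} 79--91.
\item Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. {\it J. Mach. Learn. Res.} {\bf 7} 1079--1105.
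\item Fuh, C.-D. and Hu, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. {\it Ann. Statist.} {\bf 28} 1670--1695.
\item Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. {\it SIAM J. Control Optim.} {\bf 35} 715--743.
\item Guthrie, D. and Johns, M. V. (1959). Bayes acceptance sampling procedures for large lots. {\it Ann. Math. Statist.} {\bf 30} 896--925.
\item Hald, A. and Keiding, N. (1969, 1972). Asymptotic properties of Bayesian decision rules for two terminal decisions and multiple sampling, I and II. {\it J. Roy. Statist. Soc. Ser. B} {\bf 31} and {\bf 34}.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. {\it J. Res. Nat. Bur. Standards} {\bf 49} 263--265.
\item Hu, I. and Lee, C.-W. J. (2003). Bayesian adaptive stochastic process termination. {\it Math. Oper. Res.} {\bf 28} 361--381.
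\item Hu, I. and Wei, C. Z. (1989). Irreversible adaptive allocation rules. {\it Ann. Statist.} {\bf 17} 801--823.
\item Jia, S., Li, A. and Ravi, R. (2023). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.
\item Kirschner, J., Lattimore, T. and Krause, A. (2023). Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. {\it J. Mach. Learn. Res.} {\bf 24}. arXiv:2302.03683.
\item Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. {\it Ann. Statist.} {\bf 15} 1091--1114.
\item Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. {\it Adv. in Appl. Math.} {\bf 6} 4--22.
\item Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. {\it Ann. Statist.} {\bf 44} 660--681.
\item Simchi-Levi, D. and Xu, Y. (2019). Phase transitions and cyclic phenomena in bandits with switching constraints. {\it Advances in Neural Information Processing Systems} {\bf 32}.
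\end{list}

\end{document}
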